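# Learning Multiple Tasks with a Shared Annotator at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the cost of making $K$ online linear classifiers share an annotator who labels one input per round. Let the comparator of task $i$ have norm at most $B_i\ge1$, let $S=\sum_iB_i$, and let $L$ be the total hinge loss of the comparators. We give a Perceptron-like algorithm with no parameters that makes at most $\frac12L+\frac65S\sqrt L+\frac52S^2$ expected mistakes. We prove that $\frac12L+\Omega(S\sqrt L+S^2)$ mistakes are unavoidable against adaptive adversaries, for every $L$ and all $B_i\ge3$, even when these values are known. On fixed sequences the same lower bound holds with at most a logarithmic loss in the middle term. The SHAMPO algorithm of Cohen and Crammer can make $\Omega(K)$ times as many mistakes as ours, however its parameters are fixed. We also find the optimal rate for a separate loss budget per task and for several queries per round, and apply the upper bound to contextual bandits.

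## 1 Introduction

When several classifiers learn from one annotator, every label given to one of them is withheld from the rest. Hard tasks should receive more labels, but the learner is not told which tasks are hard. Cohen and Crammer [1] formalized this problem and proposed SHAMPO, which runs a Perceptron for each task and prefers to query inputs with small margin. For inputs in the unit ball that are separated with unit margin by $\mathbf u_1,\dots,\mathbf u_K$, their theorem guarantees $K\sum_i\|\mathbf u_i\|^2$ expected mistakes. Uniform querying has the same guarantee. This leaves open how much a good allocation of labels can gain in the worst case.

We show that the right quantity is $(\sum_i\|\mathbf u_i\|)^2$. It never exceeds $K\sum_i\|\mathbf u_i\|^2$, and it is smaller by a factor close to $K$ when one task is much harder than the others. Our algorithm, SOAP, attains it without knowing the norms. On non-separable data SOAP also attains the optimal coefficient $1/2$ on the hinge loss and the optimal second-order term, with no logarithmic factors.

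Two ideas lead to the upper bound. Each Perceptron learns its own margin threshold, which removes the need for a learning rate. The annotator is then scheduled to balance the variance that the Perceptrons have accumulated. The lower bound hides rare negative examples among positive ones and withdraws each example once it is queried. After presenting these results we derive bounds for two bandit problems and discuss related work.

## 2 Problem Setting

On round $t=1,\dots,n$ the learner sees inputs $\mathbf x_{i,t}\in\mathbb R^d$ for $i=1,\dots,K$, whose labels $y_{i,t}\in\{-1,+1\}$ are hidden. It predicts $\hat y_{i,t}$ for every task, selects a task $J_t$, and observes only $y_{J_t,t}$. Both the predictions and the query may be random. Let $Z_{i,t}$ indicate $J_t=i$, let $M_{i,t}$ indicate $\hat y_{i,t}\ne y_{i,t}$, and put $M=\sum_{i,t}M_{i,t}$.

The examples come from an *adversary* who knows the algorithm. Before play, the adversary draws a private random seed, which determines comparators $\mathbf u_1,\dots,\mathbf u_K$. The examples of round $t$ may depend on this seed and on the play in earlier rounds. The adversary is *oblivious* if they depend on the seed alone. A fixed sequence with arbitrary fixed comparators, as analyzed in [1], is a special case. We write $\mathbb E_t$ for expectation given the seed and all earlier play.

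We assume $\|\mathbf x_{i,t}\|\le1$. Throughout, $B_1,\dots,B_K\ge1$ are numbers such that $\|\mathbf u_i\|\le B_i$ always holds, and

$$
L_i=\mathbb E\sum_{t=1}^n\big(1-y_{i,t}\mathbf u_i^\top\mathbf x_{i,t}\big)_+,\qquad L=\sum_iL_i,\qquad S=\sum_iB_i .
$$

For input radius $X$ and margin $\gamma$, divide the inputs by $X$ and multiply the comparators by $X/\gamma$. Then $B_i$ bounds $X\|\mathbf u_i\|/\gamma$, and $L$ equals $L_{\gamma,n}/\gamma$ in the notation of [1]. Finally, $\mathcal P=\{v\in(0,1]^K:\sum_iv_i=1\}$ is the set of query distributions with full support.

## 3 SOAP: Self-tuning Online Allocation among Perceptrons

Task $i$ keeps a weight vector $\mathbf w_i$, a threshold $r_i\ge0$, and the sum $V_i$ of its squared step sizes. The algorithm is given in Fig. 1.

> **Initialize** $\mathbf w_{i,0}=\mathbf 0$ and $r_{i,0}=V_{i,0}=0$ for all $i$.
>
> **For** $t=1,2,\dots$
>
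> 1. Compute $\hat p_{i,t}=\mathbf w_{i,t-1}^\top\mathbf x_{i,t}$. Let $q_{i,t}$ be $\hat p_{i,t}/r_{i,t-1}$ clipped to $[-1,1]$. If $r_{i,t-1}=0$, use $q_{i,t}=\operatorname{sign}(\hat p_{i,t})$, with $\operatorname{sign}(0)=0$.
> 2. Predict $\hat y_{i,t}=+1$ with probability $(1+q_{i,t})/2$, and $-1$ otherwise.
> 3. Query a task $J_t$ drawn from
> $$\pi_t=\arg\max_{v\in\mathcal P}\ \sum_i\Big(v_iV_{i,t-1}-\frac{4}{3v_i}\Big).\tag{1}$$
> 4. Let $G_{i,t}$ indicate $y_{i,t}\hat p_{i,t}\le r_{i,t-1}$, and put $\tau_{i,t}=Z_{i,t}G_{i,t}/\pi_{i,t}$. Update
> $$\mathbf w_{i,t}=\mathbf w_{i,t-1}+\tau_{i,t}y_{i,t}\mathbf x_{i,t},\qquad r_{i,t}=\big(r_{i,t-1}-\tau_{i,t}y_{i,t}q_{i,t}\big)_+,\qquad V_{i,t}=V_{i,t-1}+\tau_{i,t}^2 .$$

Figure 1: The SOAP algorithm.

Step 4 needs only the queried label, since $\tau_{i,t}=0$ for $i\ne J_t$. An update raises the threshold if the margin had the wrong sign and lowers it if the sign was right.

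The objective in (1) is strictly concave and tends to $-\infty$ when a coordinate tends to zero. Its maximizer is $\pi_{i,t}=\sqrt{4/(3(\nu_t-V_{i,t-1}))}$, where $\nu_t>\max_iV_{i,t-1}$ normalizes the distribution. A round therefore costs $O(Kd)$ operations and the solution of one monotone scalar equation. A task that needs updates but is seldom queried takes large steps, so its $V_i$ grows and its share of the queries rises. Inputs enter only through inner products, so kernels may be used.

## 4 Analysis

Our main theorem holds for all comparators and all horizons at once.

**Theorem 1** *For every adversary, every $n\ge1$, and all $B_i\ge1$ with $\|\mathbf u_i\|\le B_i$, SOAP satisfies*

$$
\mathbb E[M]\ \le\ \frac L2+\frac65\,S\sqrt L+\frac52\,S^2 .
$$

The proof is in Appendix A.1. In particular, $\mathbb E[M]\le L+4S^2$.

For comparison, let $U^2=\sum_i\|\mathbf u_i\|^2$. Apart from a non-positive term for aggressive updates, Theorem 1 of [1] bounds the expected mistakes of SHAMPO by

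$$
\delta\Big[\Big(1+\frac1{2b}\Big)\bar L+\frac{(2b+1)^2}{8b}\,U^2\Big].\tag{2}
$$

Here $b>0$ and the prior weights $a_i\ge1$ are parameters, while $\delta\le\sum_ia_i$ and $\bar L\le L$ depend on the run. Substituting these two upper bounds gives an expression that is at least $K(L+U^2)$.

Thm. 1 is never worse than this by more than a constant factor. Indeed, take $B_i=\max\{1,\|\mathbf u_i\|\}$. Since $L_i\ge1-\|\mathbf u_i\|$, we have $B_i^2\le\frac43(L_i+\|\mathbf u_i\|^2)$, and hence $S^2\le\frac43K(L+U^2)$. When one norm is at least the sum of the other $B_i$, Thm. 1 gives $O(L+U^2)$ and the factor $K$ disappears. We do not claim to improve the run-dependent expression (2) on every sequence. Prop. 4 below shows, however, that SHAMPO really can lose the factor $K$.

The next theorem shows that Thm. 1 is tight for each list of norms separately. Write $B_{(1)}\ge\dots\ge B_{(K)}$ for the sorted bounds and $S'=\max_kkB_{(k)}$. Then $S/(1+\ln K)\le S'\le S$, and $S'=S$ when the $B_i$ are equal.

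**Theorem 2** *Fix $B_1,\dots,B_K\ge3$ and $L\ge0$. There are $d$ and $n$ such that for every algorithm, even one that knows these values:*

*(a) some adversary with norm bounds $B_i$ and total loss $L$ forces $\mathbb E[M]\ge\frac L2+\frac1{1152}\big(S\sqrt L+S^2\big)$;*

*(b) some oblivious adversary with norm bounds $B_i$ and total loss $L$ forces $\mathbb E[M]\ge\frac L2+\frac1{2304}\big(S'\sqrt L+S^2\big)$.*

The minimax number of mistakes is thus $\frac12L+\Theta(S\sqrt L+S^2)$. The same rate holds for oblivious adversaries when the norms are comparable or when $L\le S^2$, which includes all separable problems.

One can also prescribe the loss of each task. Define

$$
R=\min_{v\in\mathcal P}\sum_i\Big(\frac{B_i^2}{v_i}+B_i\sqrt{\frac{L_i}{v_i}}\Big),\qquad T=\Big(\sum_i(B_i^2L_i)^{1/3}\Big)^{3/2}.
$$

By Hölder's inequality the two parts of the sum have infima $S^2$ and $T$, at $v_i\propto B_i$ and $v_i\propto(B_i^2L_i)^{1/3}$ respectively. Averaging these two distributions gives

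$$
S^2+T\le R\le2(S^2+T).\tag{3}
$$

**Theorem 3** *(a) If (1) is replaced by the fixed distribution attaining $R$, then $\mathbb E[M]\le\frac L2+\sqrt2\,R$.*

*(b) For all $B_i\ge3$ and $L_i\ge0$, and suitable $d,n$, every algorithm has $\mathbb E[M]\ge\frac L2+\frac R{1152}$ against some adversary with these norm bounds and losses.*

*(c) For $K\ge2$ and suitable $d,n$, every algorithm that is not given the $B_i$ and $L_i$ has $\mathbb E[M]\ge\frac L2+\frac{KR}{1728}$ against some adversary with all $B_i\ge3$.*

So the optimal rate for a total loss budget can be reached without prior knowledge, whereas for individual budgets the lack of prior knowledge costs a factor of order $K$. Thms. 2 and 3 are proved in Appendix A.2.

We now compare the two algorithms directly. If the norms are known, the proof in [1] can be adapted to give $S^2$ on separable data by taking $a_i\propto B_i$. No choice made without this knowledge does so.

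**Proposition 4** *Let $K\ge2$, and fix any parameters $b>0$, $0\le\lambda\le b/2$ and $a_i\ge1$ of SHAMPO. There is a fixed sequence with $L=0$ on which SHAMPO makes at least $K^3/3$ expected mistakes and SOAP makes at most $16K^2$.*

The proof is in Appendix A.3. Appendix A.4 gives the optimal rate when $\kappa$ labels are available per round.

## 5 From Multi-task to Contextual Bandits

We follow the two reductions of [1]. The learner predicts a class $\hat Y_t\in\{1,\dots,C\}$ for an input $\mathbf x_t$. It then asks one question about the true class $Y_t$, which need not concern $\hat Y_t$. All binary tasks receive the input $\mathbf x_t$.

### 5.1 One-vs-Rest

Task $i$ has label $+1$ exactly when $Y_t=i$, so a query asks whether $Y_t=J_t$. The learner outputs any class with a positive binary prediction, or an arbitrary class if there is none.

**Corollary 5** *With $S$ and $L$ defined over the $C$ one-vs-rest tasks, SOAP makes at most $\frac12L+\frac65S\sqrt L+\frac52S^2$ expected multi-class mistakes.*

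This follows from Thm. 1 because $\hat Y_t=Y_t$ whenever all binary predictions are correct. For $L=0$, Beygelzimer et al. [2] obtain $O(CU^2)$ mistakes in the harder model where the question must concern $\hat Y_t$. In the decoupled model, Cor. 5 replaces $CU^2$ by $S^2$ and allows noise.

### 5.2 One-vs-One

There is one task for each pair of classes. Its label is $+1$ or $-1$ according to which member of the pair is $Y_t$, and $0$ if neither is. For label $0$ we define $G_{i,t}$, $M_{i,t}$ and the hinge loss to be zero. The proof of Thm. 1 is unchanged by this convention. The learner outputs a class that wins the most pairwise predictions.

**Corollary 6** *With $S$ and $L$ defined over the $\binom C2$ pairwise tasks, SOAP makes at most $\frac12L+\frac65S\sqrt L+\frac52S^2$ expected multi-class mistakes.*

Indeed, on a round without binary mistakes, $Y_t$ wins $C-1$ comparisons and every other class wins at most $C-2$.

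## 6 Related Work and Conclusion

The model and the closest earlier result are due to Cohen and Crammer [1], whose analysis builds on selective sampling [3]. Murugesan and Carbonell [4] later reduced annotation by consulting related tasks, while we assume no relation between tasks. With full feedback, Filmus et al. [5] proved an optimal bound of the form $k+\Theta(\sqrt{kd}+d)$, for Littlestone dimension $d$ and $k$ comparator mistakes. Thms. 1 and 2 have this shape, with $L/2$ and $S^2$ in the roles of $k$ and $d$.

Several of our tools come from earlier work. Importance weighting is standard in label-efficient prediction [6], and $v_i\propto B_i$ is an instance of Neyman allocation. Van der Hoeven [7] and van der Hoeven et al. [8] use randomized predictions to pay only a fraction of a surrogate loss. Our threshold update is an application of Blackwell's approachability argument [9]. Similar extra coordinates remove learning rates in conic Blackwell algorithms [10] and appear in defensive forecasting [11]. Borsos et al. [12] use the regularizer $\sum_i1/v_i$ to minimize a single cumulative variance. We combine it with rewards that are linear in the accumulated variances, which controls all their weighted averages simultaneously. Repeated inputs with a common bias coordinate appear in the bandit lower bound of [2], and the second half of the proof of Thm. 2(b) is the usual biased-coin argument.

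We have shown that the cost of sharing an annotator is governed by the sum of the comparator norms, and that one untuned algorithm attains the minimax rate. For oblivious adversaries with large loss and unequal norms, a factor of at most $1+\ln K$ in the term $S\sqrt L$ remains open. Our lower bounds use high dimension, so better rates may hold when $d$ is small.

# A Supplementary Material

Define

$$
H=\min_{v\in\mathcal P}\sum_i\frac{B_i^2}{v_i}.
$$

By the Cauchy–Schwarz inequality, $H=S^2$. We write the proofs in terms of $H$ so that they also cover Appendix A.4.

## A.1 Proof of Thm. 1

Put $N_i=\mathbb E\sum_tG_{i,t}$, $N=\sum_iN_i$ and $s_i=\sqrt{\mathbb E V_{i,n}}$. All expectations are finite: comparing $\pi_t$ with the uniform vector in (1) bounds $1/\pi_{i,t}$ in terms of $\max_jV_{j,t-1}$, so by induction all variables are bounded for fixed $n$. We repeatedly use $\mathbb E_t\tau_{i,t}=G_{i,t}$.

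**Lemma 7** *Whether the queries follow (1) or a fixed $v\in\mathcal P$, each task satisfies*

$$
N_i\le L_i+\sqrt2\,B_is_i,\qquad \mathbb E\sum_tM_{i,t}\le\frac{L_i}2+B_is_i .
$$

**Proof:** We drop the index $i$. Since $\|\mathbf x_t\|\le1$ and $|q_t|\le1$, the update gives

$$
\|\mathbf w_t\|^2+r_t^2\le\|\mathbf w_{t-1}\|^2+r_{t-1}^2+2\tau_ty_t(\hat p_t-r_{t-1}q_t)+2\tau_t^2 .
$$

The cross term is never positive. To see this, suppose $\tau_t>0$, so that $y_t\hat p_t\le r_{t-1}$. If $|\hat p_t|\le r_{t-1}$, then $\hat p_t=r_{t-1}q_t$. Otherwise $y_t\hat p_t<-r_{t-1}$ and $y_tq_t=-1$, so $y_t(\hat p_t-r_{t-1}q_t)=y_t\hat p_t+r_{t-1}<0$. Summing over $t$,

$$
\|\mathbf w_n\|^2+r_n^2\le2V_n.\tag{4}
$$

Next, $G_t\le(1-y_t\mathbf u^\top\mathbf x_t)_++G_ty_t\mathbf u^\top\mathbf x_t$. Summing and taking expectations,

$$
\mathbb E\sum_tG_t\le L_i+\mathbb E[\mathbf u^\top\mathbf w_n]\le L_i+B_i\,\mathbb E\|\mathbf w_n\| .\tag{5}
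$$

Together with (4) and Jensen's inequality, this proves the first claim.

If $G_t=0$ then $y_tq_t=1$ and the prediction is correct. Hence $2\,\mathbb E_tM_t=G_t(1-y_tq_t)$ on every round. The threshold update gives $r_n\ge-\sum_t\tau_ty_tq_t$. Using (5), then $B_i\ge1$, and then (4),

$$
2\,\mathbb E\sum_tM_t\le\mathbb E\sum_tG_t+\mathbb E r_n\le L_i+B_i\,\mathbb E\big[\|\mathbf w_n\|+r_n\big]\le L_i+2B_i\,\mathbb E\sqrt{V_n}.
$$

Jensen's inequality gives the second claim. ∎

**Lemma 8** *Under the rule (1), every $v\in\mathcal P$ satisfies*

$$
\sum_iv_is_i^2\le\frac43\Big(N+\sum_i\frac1{v_i}\Big).
$$

**Proof:** Let $f_t(v)=\sum_i\big(v_iV_{i,t}-\frac4{3v_i}\big)$ and $F_t=\max_{\mathcal P}f_t$. Fix $t$ and write $\pi=\pi_t$. Since $\pi$ maximizes $f_{t-1}$ over a convex set, $\nabla f_{t-1}(\pi)^\top(v-\pi)\le0$ for all $v\in\mathcal P$. Combining this with the identity

$$
\frac1{v_i}=\frac1{\pi_i}-\frac{v_i-\pi_i}{\pi_i^2}+\frac{(v_i-\pi_i)^2}{v_i\pi_i^2}
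$$

gives

$$
f_t(v)\le F_{t-1}+\sum_i\Big(v_i\tau_{i,t}^2-\frac43\cdot\frac{(v_i-\pi_i)^2}{v_i\pi_i^2}\Big).
$$

A summand with $\tau_{i,t}=0$ is at most zero. Otherwise $\tau_{i,t}=1/\pi_i$, and with $h=v_i/\pi_i$ the summand equals

$$
\frac1{\pi_i}\Big(h-\frac{4(h-1)^2}{3h}\Big)=\frac1{\pi_i}\Big(\frac43-\frac{(h-2)^2}{3h}\Big)\le\frac43\,\tau_{i,t}.
$$

Thus $F_t\le F_{t-1}+\frac43\sum_i\tau_{i,t}$. Since $F_0<0$, we get $f_n(v)\le\frac43\sum_{i,t}\tau_{i,t}$. Taking expectations proves the lemma. ∎

**Proof of the theorem:** Let $v$ attain $H$, and put $Q=\sum_iB_is_i$. Because $B_i\ge1$, we have $\sum_i1/v_i\le H$. The Cauchy–Schwarz inequality, Lemma 8 and the first part of Lemma 7 give

$$
Q^2\le H\sum_iv_is_i^2\le\frac43H(N+H)\le\frac43H\big(L+\sqrt2\,Q+H\big).
$$

Completing the square, $\big(Q-\frac{2\sqrt2}3H\big)^2\le\frac43HL+\frac{20}9H^2$. Therefore

$$
Q\le\frac2{\sqrt3}\sqrt{HL}+\frac{2\sqrt2+\sqrt{20}}3\,H\le\frac65\sqrt{HL}+\frac52H .
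$$

The second part of Lemma 7 gives $\mathbb E[M]\le L/2+Q$, as required. ∎

## A.2 Proofs of Thm. 2 and Thm. 3

**Proof of Thm. 3(a):** With a fixed distribution $v$ we have $s_i^2=N_i/v_i$. By Lemma 7, $v_is_i^2\le L_i+\sqrt2B_is_i$, so $s_i\le\sqrt{L_i/v_i}+\sqrt2B_i/v_i$. Substitute this into the second part of Lemma 7 and sum over $i$. ∎

**Proof of Thm. 3(b):** Let $v$ attain $R$, and let $R_i=B_i^2/v_i+B_i\sqrt{L_i/v_i}$. Put

$$
\tilde R_i=-v_i\frac{\partial R_i}{\partial v_i}=\frac{B_i^2}{v_i}+\frac{B_i}2\sqrt{\frac{L_i}{v_i}}\ \in\ [R_i/2,\,R_i].
$$

First-order optimality of $v$ says that $\sum_i\tilde R_iz_i/v_i\le\sum_i\tilde R_i$ for all $z$ in the closure of $\mathcal P$. For such $z$,

$$
\sum_iR_i\frac{z_i}{v_i}\le2R.\tag{6}
$$

*Parameters.* Let $m_i=\lceil1/(8v_i)\rceil$ and $c_i=B_i-1\ge2$. Choose an integer $D_i\ge1$ and a number $\epsilon_i\in(0,2]$ as follows.

- If $L_i<c_i^2m_i$, take $D_i=\lfloor c_i^2/4\rfloor\ge c_i^2/8$ and $\epsilon_i=2$. Then $\epsilon_iD_im_i\ge c_i^2m_i/4$.
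- Otherwise, take $D_i=\lfloor L_i/(2m_i)\rfloor\ge L_i/(4m_i)\ge c_i^2/4$ and $\epsilon_i=c_i/\sqrt{D_i}$. Then $\epsilon_iD_im_i\ge c_i\sqrt{L_im_i}/2$.

In both cases $\epsilon_iD_im_i\ge\frac18\big(c_i^2m_i+c_i\sqrt{L_im_i}\big)$. Since $c_i\ge2B_i/3$, we also have $c_i^2m_i\ge B_i^2/(18v_i)$. Hence

$$
\epsilon_i^2D_i\le c_i^2,\qquad(2-\epsilon_i)D_im_i\le L_i,\qquad\epsilon_iD_im_i\ge R_i/144.\tag{7}
$$

Let $n_0$ be a common multiple of the numbers $2D_im_i$, and put $\rho_i=D_im_i/n_0\le1/2$.

*First phase.* For task $i$, divide the first $n_0$ rounds into blocks $j=1,\dots,n_0/m_i$ of length $m_i$. Each block has an independent Bernoulli$(\rho_i)$ coin. The block's label is $-1$ if its coin is $1$ and fewer than $D_i$ earlier blocks of this task are negative. Otherwise its label is $+1$. With orthonormal vectors $\mathbf e_0,\mathbf e_1,\dots$, define

$$
\mathbf x_i^0=B_i^{-1/2}\mathbf e_0,\qquad\mathbf x_i^j=\mathbf x_i^0+(1-1/B_i)^{1/2}\mathbf e_j,\qquad
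\mathbf u_i=B_i^{1/2}\mathbf e_0-\frac{\epsilon_i}{(1-1/B_i)^{1/2}}\sum_{j\text{ negative}}\mathbf e_j .
$$

In block $j$, task $i$ presents $\mathbf x_i^j$ with the block's label, up to and including the first round of the block on which task $i$ is queried. Call these rounds *exposed*. If there is no such query, the whole block is exposed. For the rest of the block the task presents $(\mathbf x_i^0,+1)$.

All inputs lie in the unit ball. By (7), $\|\mathbf u_i\|^2\le B_i+c_i^2B_i/(B_i-1)=B_i^2$. The hinge loss is $2-\epsilon_i$ on an exposed round with negative label, and zero on all other rounds. Let $W_i\le D_im_i$ count the exposed rounds of task $i$ with negative label.

*Mistakes in the first phase.* Fix a block $j$ of task $i$. Condition on the learner's randomness, the coins of all other tasks, and the coins of the earlier blocks of task $i$. Until task $i$ is first queried in block $j$, nothing the learner sees depends on the remaining coins. The conditioning therefore determines whether the block is queried, which of its rounds are exposed, and the predictions on those rounds. The block is negative with conditional probability $0$ or $\rho_i\le1/2$. This has two consequences.

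First, on an exposed round the probability of a mistake is at least the probability of a negative label. So task $i$ suffers at least $\mathbb EW_i$ expected mistakes in this phase.

Second, let $z_i$ be the expected fraction of first-phase rounds on which task $i$ is queried. The expected number of its blocks that are both negative and queried is at most $\rho_in_0z_i=D_im_iz_i$.

The number of negative blocks is $\min\{\Xi,D_i\}$, where $\Xi$ is binomial with mean $D_i$ and variance at most $D_i$. Its expectation is

$$
D_i-\tfrac12\mathbb E|\Xi-D_i|\ge D_i-\tfrac12\sqrt{D_i}\ge D_i/2 .
$$

A queried block loses at most $m_i-1$ exposed rounds, so

$$
\mathbb EW_i\ge D_im_i\Big(\frac12-(m_i-1)z_i\Big).\tag{8}
$$

Using $m_i-1\le1/(8v_i)$ and (7), we obtain

$$
\epsilon_i\,\mathbb EW_i\ge\frac{R_i}{144}\Big(\frac12-\frac{z_i}{8v_i}\Big).
$$

This also holds when the right side is negative, because $W_i\ge0$. The vector $z$ lies in the closure of $\mathcal P$, so (6) gives $\sum_i\epsilon_i\mathbb EW_i\ge R/576$.

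*Second phase.* The unused loss budget of task $i$ is $g_i=L_i-(2-\epsilon_i)\mathbb EW_i$, which is nonnegative by (7). The task now presents the input $\mathbf 0$ with independent uniform labels for $\lfloor g_i\rfloor$ or $\lceil g_i\rceil$ rounds, chosen at random with mean $g_i$. It then presents $(\mathbf x_i^0,+1)$ until round $n=n_0+\lceil\max_jL_j\rceil$. Each zero input has hinge loss $1$ and causes a mistake with probability $1/2$. The expected loss of task $i$ is therefore exactly $L_i$, and

$$
\mathbb E[M]\ge\sum_i\Big(\mathbb EW_i+\frac{g_i}2\Big)=\frac L2+\frac12\sum_i\epsilon_i\,\mathbb EW_i\ge\frac L2+\frac R{1152}.\qquad∎
$$

**Proof of Thm. 3(c):** Run only the first phase. Give every task $m_i=m=\lceil K/8\rceil$, $D_i=K^4$, and the inputs defined above for the value $B_i=3$. The examples do not depend on the numbers $\epsilon_i$, so neither does $z$. Pick a task $k$ with $z_k\le1/K$. Define the comparators by the formula above, again with the value $3$, taking $\epsilon_k=2$ and $\epsilon_i=0$ for $i\ne k$.

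Then $\|\mathbf u_k\|^2\le3+6K^4$ and $L_k=0$. The other tasks have $\|\mathbf u_i\|^2=3$ and $L_i=2\,\mathbb EW_i\le2K^5$. We may thus use the norm bound $3K^2$ for task $k$ and $3$ for the others. This gives $S^2\le36K^4$ and $T\le\sqrt{18}\,K^4$, so $R\le81K^4$ by (3). On the other hand, (8) gives

$$
\mathbb E[M]-\frac L2\ge\mathbb EW_k\ge\frac38K^4m\ge\frac{3K^5}{64}\ge\frac{KR}{1728}.\qquad∎
$$

**Proof of Thm. 2(a):** Take $L_i=LB_i/S$. Then $T=S\sqrt L$, and the claim follows from (3) and Thm. 3(b). ∎

**Proof of Thm. 2(b):** First use the construction of Thm. 3(b) with the parameters computed for zero losses. Then $R=H$ and every $\epsilon_i=2$, so negative examples have no hinge loss. We may therefore present $\mathbf x_i^j$ throughout block $j$, whatever the queries are. The analysis of the exposed rounds is unchanged. Spend the whole budget $L$ in the second phase. This adversary is oblivious and forces

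$$
\mathbb E[M]\ge\frac L2+\frac H{1152}.\tag{9}
$$

If $L<S'^2$, then $S'\sqrt L\le S^2=H$ and (9) suffices. So assume $L\ge S'^2$. Let $k$ attain $S'$, and set

$$
D=\lfloor B_{(k)}^2\rfloor\ge0.9\,B_{(k)}^2,\qquad m=\Big\lfloor\frac L{kD}\Big\rfloor\ge\max\Big\{k,\frac L{2kD}\Big\},\qquad\theta=\sqrt{\frac k{8m}}<1 .
$$

For each of the $k$ tasks with the largest bounds, draw independent uniform signs $\sigma_{i,1},\dots,\sigma_{i,D}$ and put $\mathbf u_i=\sum_j\sigma_{i,j}\mathbf e_j$. There are $D$ blocks of $m$ rounds. In block $j$, each of these tasks presents $\mathbf e_j$ with independent labels of mean $\theta\sigma_{i,j}$, so its expected hinge loss per round is $1-\theta$. The remaining tasks present $(\mathbf e_0,+1)$ and have comparator $\mathbf e_0$.

Fix a round of block $j$. Let $\mathcal H$ consist of the learner's randomness and its observations before predicting, and let $\mu_i=\mathbb E[\sigma_{i,j}\mid\mathcal H]$. Observations from earlier blocks are independent of $\sigma_{\cdot,j}$. Each label observed in this block passes at most one sign through a binary symmetric channel, whose capacity is at most $\theta^2$ nats. Pinsker's inequality, independence of the signs, and the chain rule for mutual information give

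$$
\frac12\sum_i\mathbb E\mu_i^2\le\sum_iI(\sigma_{i,j};\mathcal H)\le I(\sigma_{\cdot,j};\mathcal H)\le m\theta^2=\frac k8 .
$$

Hence $\sum_i\mathbb E|\mu_i|\le k/2$. The expected number of mistakes on this round is at least $\frac12\sum_i(1-\theta\,\mathbb E|\mu_i|)\ge\frac k2-\frac{\theta k}4$. This exceeds half the expected hinge loss by $\theta k/4$. Over all rounds the excess is at least

$$
\frac{Dm\theta k}4\ge\frac{k\sqrt{DL}}{16}\ge\frac{S'\sqrt L}{17}.
$$

The expected loss so far is at most $kDm\le L$. Spending the rest on zero inputs, as in the second phase above, preserves the excess. The better of this adversary and the one in (9) gives the claim. ∎

## A.3 Proof of Prop. 4

**Proof:** Recall that SHAMPO predicts with the sign of $\hat p_{j,t}$ and queries task $j$ with probability proportional to $a_j/(b+|\hat p_{j,t}|-\min_l|\hat p_{l,t}|)$. It makes a unit Perceptron update if the queried example has $y\hat p\le\lambda$. Let $i$ minimize $a_i$, and let $y$ be a label on which a zero margin is a mistake.

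For the first $n_1$ rounds every task presents $(\mathbf e_0,+1)$. The margins stay bounded, so all query probabilities are bounded away from zero. With probability tending to $1$ as $n_1\to\infty$, every weight vector ends this stage equal to $k\mathbf e_0$, where $k=\lfloor\lambda\rfloor+1$. Condition on this event.

From then on, each task $j\ne i$ presents $s\mathbf e_0+\sqrt{1-s^2}\,\mathbf e_1$ with label $+1$, where $s=\min\{1,b/k\}$. Its margin $\min\{k,b\}$ lies in $(\lambda,b]$, so it is never updated again. Task $i$ presents $\mathbf e_1,\dots,\mathbf e_{K^2}$ in turn, each for $n_1$ rounds and with label $y$.

Until the current vector is first queried, task $i$ has margin zero and errs. On each such round it is queried with probability at most

$$
\frac{a_i/b}{\sum_ja_j/(2b)}\le\frac2K .
$$

Each vector therefore causes at least $\sum_{l=0}^{n_1-1}(1-2/K)^l$ expected mistakes, and this sum tends to $K/2$. For large $n_1$ the unconditional expected total is at least $K^3/3$.

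The comparators $\mathbf u_i=\mathbf e_0+y\sum_{l=1}^{K^2}\mathbf e_l$ and $\mathbf u_j=\mathbf e_0+\mathbf e_1$ have no loss, and $S=\sqrt{K^2+1}+\sqrt2(K-1)\le5K/2$. Thm. 1 bounds the expected mistakes of SOAP by $16K^2$. ∎

## A.4 Extension to $\kappa$ Queries per Round

Suppose $\kappa\in\{1,\dots,K\}$ distinct tasks are labeled on each round. In (1) and in the definitions of $H$ and $R$, replace $\mathcal P$ by $\{v\in(0,1]^K:\sum_iv_i=\kappa\}$.

The queries are drawn by systematic sampling. Place half-open intervals of lengths $\pi_{i,t}$ end to end on $[0,\kappa)$ and draw $\zeta$ uniformly from $[0,1)$. Query the tasks whose intervals contain $\zeta,\zeta+1,\dots,\zeta+\kappa-1$. This selects $\kappa$ distinct tasks, with $\mathbb E_tZ_{i,t}=\pi_{i,t}$.

**Corollary 9** *With $\kappa$ queries per round, SOAP satisfies*

$$
\mathbb E[M]\le\frac L2+\frac65\sqrt{HL}+\frac52H,\qquad\text{where}\qquad\max\Big\{\frac{S^2}\kappa,\sum_iB_i^2\Big\}\le H\le\frac{S^2}\kappa+\sum_iB_i^2 .
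$$

*For all $B_i\ge3$ and $L\ge0$, and suitable $d,n$, every algorithm has $\mathbb E[M]\ge\frac L2+\frac1{1152}(\sqrt{HL}+H)$ against some adversary with these norm bounds and total loss $L$.*

**Proof:** The lower estimates on $H$ follow from the Cauchy–Schwarz inequality and from $v_i\le1$. For the upper estimate, take $v_i=\min\{1,\kappa B_i/S\}$ and increase coordinates, keeping them at most $1$, until they sum to $\kappa$.

The proof of Thm. 1 uses only the convexity of $\mathcal P$ and the marginal query probabilities. In particular, Lemma 8 allows any number of updates per round. So the upper bound carries over.

The proof of Thm. 3(b) also carries over, since the vector $z$ of query frequencies lies in the closure of the new $\mathcal P$. It remains to choose the $L_i$. Let $v^*$ attain $H$, and put $\beta_i=B_i^2/(v_i^*H)$ and $L_i=\beta_iL$. Then $\sum_i\beta_i=1$, and optimality of $v^*$ gives $\sum_i\beta_iv_i/v_i^*\le1$ for every $v\in\mathcal P$. By Jensen's inequality,

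$$
\sum_iB_i\sqrt{\frac{L_i}{v_i}}=\sqrt{HL}\,\sum_i\beta_i\Big(\frac{v_i}{v_i^*}\Big)^{-1/2}\ge\sqrt{HL}.
$$

Thus $R\ge H+\sqrt{HL}$, which proves the lower bound. ∎
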